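# Half-Density Jams and the Continuum Limit of a Directed Wireless Line Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far the continuum limit of Zhang, Chong, Hannig, and Estep extends beyond smooth solutions. We use their line network with all messages routed in one direction and no external arrivals, observed before the traffic reaches a destination. The buffer size is at least $N^3$, where $1/N$ is the node spacing. If the initial queues are bounded away from full, we show that the load of every interval converges to that of the entropy solution of the limiting PDE, also after shocks form. We then show that this condition cannot be dropped. When sufficiently light traffic meets a block of full queues, only every second queue fills. The jam spreads about twice as fast as the entropy solution predicts, and no limit point is a weak solution of the PDE. Moreover, two initial states with vanishing uniform distance evolve differently on the macroscopic scale, so no model based on the initial profile alone covers both.

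**Index Terms.** Continuum modeling, Markov chain, conservation law, entropy solution, congestion, wireless sensor network.

## I. Introduction

Continuum modeling replaces a network with many nodes by a partial differential equation (PDE) for its load. Zhang, Chong, Hannig, and Estep [1], building on [2], give convergence conditions for this procedure and apply them to a line of wireless nodes with a collision protocol. Their network result assumes that the PDE solution has two bounded space derivatives.

This assumption matters most when messages are always forwarded toward the destination. The diffusion coefficient of [1] is then zero, and the PDE is
$$z_t=f(z)_s,\qquad f(z)=z(1-z)^2. \tag{1}$$
Solutions of (1) develop shocks, so the assumption fails when congestion forms. The natural candidate for the limit after that time is the entropy solution [5].

In this paper we show how far this extension goes. We work with no external arrivals, with destinations out of reach of the traffic during the observation period, and with any buffer size $M\ge N^3$. This range includes the value $M=N^3$ simulated in [1], as well as arbitrarily fast growth of $M$.

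Our main result, Theorem 1, is a counterexample. Let traffic of small density $\epsilon$ run into a block of full queues. According to the entropy solution, a jam of density about $1$ grows at speed about $\epsilon$. In the network, the jam has density $1/2+O(\sqrt\epsilon)$ and grows at speed $2\epsilon(1+O(\sqrt\epsilon))$. It carries no macroscopic flux, although $f(1/2)=1/8$.

Theorem 2 shows that such a failure requires queues that are nearly full at the start. For every measurable initial profile, if the initial queues are bounded away from full, the network converges weakly to the entropy solution. Together, the two theorems show that at saturation the initial profile does not determine the evolution (Corollary 1).

We explain the mechanism in Section II and reduce the Markov chain to a perturbed ordinary differential equation (ODE) in Section III. Sections IV and V prove the two theorems.

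The later work on this model that we know of [3], [4] also concerns smooth solutions. Convergence past shocks is classical for monotone schemes [6] and attractive particle systems [7], but the network is neither. Its ODE is the traffic model of [8, Eq. (21)] with one look-ahead cell and infinite interaction strength. That paper studies rarefactions numerically and leaves jams for future work.

For nonlocal conservation laws, the local limit can fail for general kernels [9]. With one-sided traffic kernels the total variation can blow up [10], yet convergence to the entropy solution holds for broad classes of them [11]. In those traffic models the velocity depends on a linear average of the density, whereas here it is a product. Stalled alternating states are familiar from facilitated exclusion [12], where a site holds one particle. What we show is that such a state forms from unpatterned data and survives the limit of infinite buffers.

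For Theorem 2 we borrow three ideas: checking admissibility through a Hamilton–Jacobi equation [13], perturbing a test function [14], and using exponential entropies [15]. No proof below relies on the theorems of [1].

## II. Stalled States of a Line Network

This section is heuristic. Let $u_n\in[0,1]$ be the normalized queue length of node $n$, and write $v_n=1-u_n$ throughout. Node $n$ transmits with probability $u_n$. Its message reaches node $n-1$ if nodes $n-1$ and $n-2$ are both silent. The mean flux is therefore
$$J_n=J_n(u)=u_nv_{n-1}v_{n-2}, \tag{2}$$
and the mean dynamics is
$$\dot u_n=J_{n+1}-J_n=v_{n-1}\,(u_{n+1}v_n-u_nv_{n-2}). \tag{3}$$
For slowly varying $u$, this gives (1).

Consider the profile
$$z_0=1\text{ on }[-1,0],\qquad z_0=\epsilon\text{ on }(0,1],\qquad z_0=0\text{ elsewhere}. \tag{4}$$
The tangent $\ell_a$ to $f$ at $a$ satisfies
$$f(y)-\ell_a(y)=(y-a)^2(y+2a-2). \tag{5}$$
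The standard envelope construction therefore resolves the jump at $0$ into a rarefaction from $1$ to $1-\epsilon/2$, followed by a shock down to $\epsilon$. The shock has speed $-f'(1-\epsilon/2)$. Thus, for small $\epsilon$ and $t\le1/20$, the entropy solution satisfies
$$z(t,s)\ge1-\epsilon/2\quad\text{for }0<s<\epsilon(1-3\epsilon/4)\,t. \tag{6}$$

The network behaves differently. Node $0$ is full and always transmits, so node $1$ can neither send nor receive. Node $2$ can receive but cannot send, so it fills. It then cuts off node $3$, node $4$ fills, and so on. If this continues, the jam has density about $1/2$. This is the least possible, since by (2) a stalled nonempty node has a full node within two steps.

The difficulty is that the pattern is unstable. If the odd queues have a small length $b$, a persistent vacancy $v_{2j-2}$ produces a vacancy of about $v_{2j-2}/b$ at node $2j$. Errors are thus amplified exponentially along the jam.

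Two time scales resolve this. Each odd queue is cut off at a length of order $\sqrt\epsilon$, so the adjacent vacancy decays at a rate of order $\sqrt\epsilon$. The next even queue takes a time of order $1/\epsilon$ to fill. The resulting factor $e^{-c/\sqrt\epsilon}$ outweighs the amplification.

## III. Approximation of the Markov Chain

### A. General Setting

Fix $T>0$ and an integer $R\ge2+2T$. Sensor nodes lie at the points $n/N$ with $|n|<RN$. The destinations are $n=\pm RN$, and they never transmit. Let $M=M_N\ge N^3$ be the buffer size, and let $p=p_N\in[1/N,1]$.

Let $X_N(k,n)$ be the queue length of node $n$ in slot $k$. Each node independently transmits with probability $X_N(k,n)/M$. A transmitter addresses its left neighbor with probability $p$, and otherwise only occupies the channel. A message addressed from $n$ to $n-1$ moves if and only if neither $n-1$ nor $n-2$ transmits. A full node never receives, so buffers do not overflow.

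The choice $p=1$ is directed routing. The choice $p=1/N$ is the network of [1, Sec. IV-B] with $b=c_r=g_p=0$ and $c_l=1$. Initial states are deterministic and vanish for $|n|>N$.

Put $\Delta=p/M$ and
$$x_n(\tau)=X_N(\lfloor\tau/\Delta\rfloor,n)/M,\qquad \rho_N(t,s)=x_{\lfloor Ns\rfloor}(Nt),$$
with $x_n=0$ for $|n|\ge RN$. We call the multiples of $\Delta$ *slot times*. At slot times, for $|n|<RN$,
$$\mathbb E[x_n(\tau+\Delta)-x_n(\tau)\mid\mathcal F_\tau]=\Delta\,(J_{n+1}(x)-J_n(x)). \tag{7}$$

We compare profiles through the loads of intervals:
$$\|w\|=\sup_{t\le T}\ \sup_{[a,b]\subset[-R,R]}\Big|\int_a^bw(t,s)\,ds\Big|.$$
A *weak solution* is a bounded function that satisfies (1) in the sense of distributions. Almost sure (a.s.) statements hold under any coupling of the networks for different $N$.

### B. Approximation by an ODE

Given $u$, define the operator
$$Lw_n=v_{n-1}\big[v_n(w_{n+1}-w_n)+u_n(w_{n-2}-w_n)\big]. \tag{8}$$
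Its two coefficients are nonnegative and sum to at most $1$. Equation (3) is $\dot u=Lu$.

Let $\zeta=N^{-7/6}$, so that $N\zeta\to0$. An *approximate solution* is a continuous, piecewise linear path $u:[0,NT]\to[0,1]^{\mathbb Z}$ with two properties. For $|n|\ge RN$, $u_n$ is constant and at most $\zeta$. For all $n$, both one-sided derivatives satisfy
$$|\dot u_n-Lu_n|\le\zeta. \tag{9}$$

**Lemma 1.** There is a continuous adapted process $u$ with the following property. For large $N$, uniformly in the initial state, with probability at least $1-N^{-2}$, $u$ is an approximate solution and $|u_n-x_n|\le\zeta$ on $[0,NT]$ for all $n$.

*Proof.* Let $\lambda=N^{-6/5}$. Let $\xi_n(k)$ be the increment of $x_n$ in slot $k$ minus its conditional mean. Then $|\xi_n(k)|\le2/M$. Its conditional variance is at most $p/M^2$, because $J_n+J_{n+1}\le1$. Define
$$Z(0)=0,\qquad Z(k+1)=(1-\Delta)Z(k)+\xi(k).$$
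Each $Z_n(k)$ is a weighted sum of martingale differences, with total conditional variance at most $1/M$.

Freedman's inequality [16] bounds the two-sided tail at $\lambda$ by $2\exp(-\lambda^2/(2w+2c\lambda))$ when the increments are at most $c$ and the total conditional variance is at most $w$. Hence
$$P\{|Z_n(k)|>\lambda\}\le2e^{-\lambda^2M/4}\le2e^{-M^{1/5}/4}.$$
There are $O(M^2)$ relevant pairs $(k,n)$, so all of them satisfy $|Z_n(k)|\le\lambda$ with probability $1-o(N^{-2})$.

Next let $Y=\sum_ne^{-n}x_n$. Since $J_n(x)\le x_n$, the process $e^{-2\tau}Y$ is a supermartingale at slot times, and $Y(0)\le2e^N$. By the maximal inequality, with probability at least $1-2e^{-N/2}$ we have $x_{1-RN}\le e^{1-N/2}$ on $[0,NT]$. The flux into the destination is then at most $\lambda$.

Put $y(k\Delta)=x(k\Delta)-Z(k)$ and interpolate linearly. By (7), the slope of $y_n$ in slot $k$ is $J_{n+1}(x)-J_n(x)+Z_n(k)$ for $|n|<RN$. It is known at the start of the slot, so $y$ is adapted. On the two events above, $u=(y+\lambda)/(1+2\lambda)$ lies in $[0,1]$, and both $u-x$ and $\dot u-Lu$ are $O(\lambda)=o(\zeta)$. ∎

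**Lemma 2.** Let $u$ be an approximate solution and let $A\subset\mathbb Z$ be finite. Let $w$ be continuous and piecewise $C^1$, with $\dot w_n\le Lw_n$ for $n\in A$. If $w\le0$ at time $0$ and outside $A$, then $w\le0$.

*Proof.* Fix $c>0$. At a first time when some $w_n$ equals $c(1+\tau)$, its left derivative is at least $c$, while $Lw_n\le0$. This is impossible. Now let $c\to0$. ∎

In particular,
$$u_n(\tau)\le\sup_mu_m(0)+\zeta\tau. \tag{10}$$

## IV. Failure of the Continuum Limit at Saturation

In this section $T=1/20$ and
$$X_N(0,n)=\lfloor Mz_0(n/N)\rfloor, \tag{11}$$
with $z_0$ as in (4). We take $\epsilon$ below an absolute constant, and then $N$ large depending on $\epsilon$. The letter $C$ denotes absolute constants. Except in Lemma 5, we argue on the event of Lemma 1.

Apply Lemma 2 on $\{|n|\le N\}$ to
$$w_n=\epsilon-\zeta(\tau+2)-e^{7\tau-N}(e^n+e^{-n})-u_n,$$
using $Le^{\pm n}\le7e^{\pm n}$. This gives
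$$u_n(\tau)\ge\epsilon-o(1)\ge0.9\,\epsilon\qquad(|n|\le N/2,\ \tau\le NT). \tag{12}$$

Put $\sigma=\sqrt\epsilon$ and $\kappa=\sigma/200$. We use the following times.

- $\tau_0=0$. For $j\ge1$, $\tau_j$ is the first time at which $v_{2j}\le\sigma$, or $\infty$ if there is none.
- $\tau_j'$ is the first slot time that is at least $\tau_j+2/\sigma$.
- $\tau^*$ is the first time at which $u_n=1/2$ for some odd $n\ge1$, or $NT$ if there is none.

Up to time $\tau^*$ we have $v_n\ge1/2$ for all odd $n\ge1$. We will show that $\tau^*=NT$.

### A. Ahead of the Jam

The first lemma says that the queues upstream of a node stay short until that node is nearly full.

**Lemma 3.** Let $j\ge1$, $\theta\in\{\sigma,1/2\}$, and $\bar\tau\le\tau^*$. If $v_{2j}\ge\theta$ on $[0,\bar\tau]$, then on this interval
$$u_{2j+1}<\frac{9\epsilon}\theta,\qquad u_{2j+2}<\frac{4\epsilon}\theta,\qquad u_{2j+i}<\epsilon+2^{3-i}\epsilon+2\zeta(\tau+1)\quad(i\ge3).$$

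*Proof.* The bounds hold at time $0$. Consider a first time at which one becomes an equality, at node $n$. The left derivative of $u_n$ is then at least the slope of its bound. Note that the last bound is below $3\epsilon$.

If $n=2j+1$, the bracket in (3) is at most $4\epsilon/\theta-9\epsilon/(2\theta)$, and $v_{n-1}\ge\theta$. If $n=2j+2$, it is at most $3\epsilon-4\epsilon$, and $v_{n-1}\ge1/2$. In both cases $\dot u_n\le-\epsilon/2+\zeta<0$.

If $n=2j+i$ with $i\ge3$, use (8). We have $v_n(u_{n+1}-u_n)\le-2^{1-i}\epsilon$. The term $u_n(u_{n-2}-u_n)$ is at most $27\epsilon\sigma$ for $i=3,4$, and at most $3\cdot2^{5-i}\epsilon^2$ for $i\ge5$. The sum is negative, so $\dot u_n\le\zeta<2\zeta$. Each case is a contradiction. ∎

**Lemma 4.** If $j\ge0$ and $\tau_j\le\tau\le\tau^*$, then
$$u_{2j+2}(\tau)\le8\sigma+38\epsilon(\tau-\tau_j). \tag{13}$$
If $\tau_{j+1}\le\tau^*$, then $\tau_{j+1}\ge\tau_j+1/(40\epsilon)$.

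*Proof.* We have $u_{2j+2}\le4\sigma$ up to time $\min(\tau_j,\tau^*)$, by Lemma 3 or, for $j=0$, by (11). In particular, $\tau_{j+1}\le\tau^*$ implies $\tau_j<\tau_{j+1}$.

Until $u_{2j+2}$ first reaches $1/2$, Lemma 3 with index $j+1$ and $\theta=1/2$ gives $\dot u_{2j+2}\le u_{2j+3}+\zeta\le19\epsilon$. Up to that time, $u_{2j+2}$ is at most half the right side of (13). Afterwards the right side is at least $1$. This proves (13). The second claim follows from $u_{2j+2}(\tau_{j+1})=1-\sigma$. ∎

Thus $\tau_j\le\tau^*$ implies $j\le2\epsilon N$, and (12) applies to the nodes near $2j$.

### B. Inside the Jam

An error of size $\zeta$ deep in the jam would be amplified too much. We therefore return to the chain, in which a vacancy can only move into a queue from further downstream.

For $j\ge0$, let $\chi_j$ be the first slot time $\tau$ at which some $1\le i\le j$ with $\tau_i'\le\tau$ violates one of the conditions
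$$x_{2i+1}(\tau)\,(1-x_{2i-1}(\tau))\ge2\kappa,\qquad \tau_{i-1}\le\tau_i-\frac1{40\epsilon}. \tag{14}$$
It is a stopping time because $u$ is adapted, and $\chi_0=\infty$.

**Lemma 5.** With probability $1-O(N^{-2})$, we have $1-x_0\le N^4e^{-NT}$ on $[0,NT]$, and for all $1\le j\le N$,
$$1-x_{2j}(\tau)\le2N^4e^{-\kappa(\tau-\tau_j')}\qquad(\tau_j'\le\tau\le\min(\chi_j,NT)).$$

*Proof.* We work at slot times up to $NT$. Let
$$V=\sum_{n\le0}e^n(1-x_n),\qquad \Phi_0=e^{5NT-4\tau}V.$$
Since $V(0)\le e^{-N}$, we have $\Phi_0(0)\le1$. Also $1-x_0\le e^{-NT}\Phi_0$. Since $J_n(x)\le1-x_{n-1}$, the mean increment of $V$ is at most $e\Delta V$. Hence
$$\mathbb E[\Phi_0(\tau+\Delta)\mid\mathcal F_\tau]\le e^{-\Delta}\Phi_0\le(1-\kappa\Delta/2)\Phi_0.$$

For $i\ge1$, let $\Phi_i=1$ before $\tau_i'$, and $\Phi_i=e^{\kappa(\tau-\tau_i')}(1-x_{2i})$ from then on. It cannot increase in a slot that starts before $\tau_i'$.

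Suppose that $i\le j$ and $\tau_i'\le\tau<\chi_j$. By (7) and (14), the mean increment of $1-x_{2i}$ is at most $\Delta[(1-x_{2i-2})-2\kappa(1-x_{2i})]$. Therefore
$$\mathbb E[\Phi_i(\tau+\Delta)\mid\mathcal F_\tau]\le(1-\kappa\Delta/2)\Phi_i+2\Delta e^{\kappa(\tau-\tau_i')}(1-x_{2i-2}).$$
For $i\ge2$, (14) gives $\tau_{i-1}'\le\tau_i'-1/(41\epsilon)$, so the last term is at most $2\Delta e^{-\kappa/(41\epsilon)}\Phi_{i-1}$. For $i=1$, it is at most $2\Delta e^{(\kappa-1)NT}\Phi_0$. In both cases it is at most $(\kappa\Delta/2)\Phi_{i-1}$, which the inequality for index $i-1$ absorbs.

It follows that $\sum_{i=0}^j\Phi_i$, stopped at $\chi_j$, is a nonnegative supermartingale with initial value at most $j+1$. It exceeds $N^4$ with probability at most $(j+1)/N^4$. Take a union bound over $0\le j\le N$. The factor $2$ in the statement covers the times between slots. ∎

From now on we also assume the event of Lemma 5. By the Borel–Cantelli lemma, a.s. both events hold for all large $N$. Define
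$$\beta_j(\tau)=2\sigma e^{-\kappa(\tau-\tau_j')/6}.$$

**Lemma 6.** For $j\ge1$ and $\tau_j\le\tau\le\tau^*$:

1. $v_{2j}\le\sigma$;
2. $u_{2j+1}\ge\sigma/40$ if $\tau\ge\tau_j+2/\sigma$;
3. $v_{2j}\le\beta_j+\zeta$;
4. $u_{2j+1}\le C\sigma$.

*Proof.* Claim 3 holds for $j=0$ by Lemma 5. We proceed by induction on $j$. By Lemma 4, for $\tau\ge\tau_j$,
$$\beta_{j-1}\le e^{-\kappa/(246\epsilon)}\beta_j\le\epsilon^2\beta_j,\qquad\beta_j\le3\sigma e^{-\kappa(\tau-\tau_j)/6}. \tag{15}$$

*Claim 1.* The induction hypothesis gives $v_{2j-2}\le\epsilon^2$. Whenever $v_{2j}=\sigma$, (3) and (12) give
$$\dot v_{2j}\le v_{2j-1}(\epsilon^2-0.9\,\epsilon\sigma)+\zeta<0.$$

*Claim 2.* We may assume that $\tau_j+2/\sigma\le\tau^*$. Whenever $u_{2j+2}\le\sigma/4$, Claim 1 and (12) give
$$\dot u_{2j+2}\ge\tfrac12\big(0.9\,\epsilon(1-\sigma/4)-\epsilon/4\big)-\zeta\ge\epsilon/4.$$
Hence, from time $\tau_j+1/\sigma$ on, we have $u_{2j+2}\ge\sigma/4$ and
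$$\dot u_{2j+1}\ge v_{2j}(\sigma/8-u_{2j+1})-\zeta. \tag{16}$$
After that time, $\min(u_{2j+1},\sigma/8)$ can fall by at most $N\zeta=o(1)$. It is thus enough to show that $u_{2j+1}\ge\sigma/33$ somewhere in $I=[\tau_j+1/\sigma,\tau_j+2/\sigma]$.

Suppose not. By Claim 1, $\dot u_{2j+1}\ge-\sigma u_{2j+1}-\zeta$. Integrating backward from $I$ gives $u_{2j+1}\le\sigma/10$ on $[\tau_j,\tau_j+2/\sigma]$. On this interval $\dot v_{2j}\ge-\sigma v_{2j}/10-\zeta$, so $v_{2j}\ge\sigma/2$. Now (16) gives $\dot u_{2j+1}\ge\epsilon/22$ on $I$. Thus $u_{2j+1}$ gains at least $\sigma/22$ on $I$, a contradiction.

*Claim 3.* Claim 2 for the indices $i\le j$ and Lemma 4 imply (14) up to time $\tau^*$. Hence $\chi_j>\tau^*$. For $\tau\ge\tau_j'+6\kappa^{-1}\log N$, Lemma 5 gives
$$1-x_{2j}\le2N^{-1}e^{-\kappa(\tau-\tau_j')/6}\le\beta_j,$$
and the claim follows.

Before that time, $\beta_j\ge2\sigma/N$, so $\zeta=o(\beta_j)$. Up to $\tau_j'$ we have $v_{2j}\le\sigma<\beta_j$. At a first later time with $v_{2j}=\beta_j$, Claim 2 and (15) would give
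$$\dot v_{2j}\le v_{2j-2}-2\kappa\beta_j+\zeta\le(\epsilon^2-2\kappa)\beta_j+2\zeta<\dot\beta_j,$$
which is impossible.

*Claim 4.* Lemma 3 gives $u_{2j+1}(\tau_j)\le9\sigma$. Claim 3 gives $\dot u_{2j+1}\le\beta_ju_{2j+2}+2\zeta$. By (13) and (15),
$$u_{2j+1}\le9\sigma+\int_0^\infty3\sigma e^{-\kappa y/6}(8\sigma+38\epsilon y)\,dy+2N\zeta\le C\sigma.$$
The constant does not depend on $j$. ∎

### C. The Half-Density Jam

We can now prove the main theorem.

**Theorem 1.** There are absolute constants $\epsilon_0,C>0$ with the following property. Consider the network of Section III-A with $T=1/20$, initial state (11), and $0<\epsilon\le\epsilon_0$. Then a.s.:

(a) For all large $N$ and all $t\le T$, there is an integer $K=K_N(t)\ge0$ such that

- $x_n(Nt)\ge1-2\sqrt\epsilon$ for $n=2,4,\dots,2K$;
- $x_n(Nt)\le C\sqrt\epsilon$ for all other $n\ge1$, except possibly $n=2K+2$;
- $|2K/N-2\epsilon t|\le C\epsilon^{3/2}t+o(1)$, uniformly in $t$.

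(b) No weak-$*$ limit point of $\rho_N$ is a weak solution of (1).

(c) If $z$ is the entropy solution with initial value (4), then $\liminf_N\|\rho_N-z\|\ge\epsilon/60$.

*Proof.* (a) Since $\dot u_1\le v_0+\zeta\le3\zeta$, we have $u_1\le\epsilon+o(1)$. Every other odd node $2j+1\ge3$ is bounded by Lemma 3 before $\tau_j$ and by Lemma 6 afterwards. All these bounds are at most $C\sigma<1/2$. Hence $\tau^*=NT$.

Let $\tau=Nt$ and $K=\max\{j:\tau_j\le\tau\}$. By Lemma 4, $\tau_j\le\tau$ for all $j\le K$. Lemma 6 gives $v_{2j}\le\sigma$ for $1\le j\le K$, and Lemma 3 gives $u_{2j+2}\le4\sigma$ for $j>K$. This proves the first two assertions. Summing Claim 3 with (15) also gives
$$\sum_{j=0}^Kv_{2j}\le4\sigma+o(1). \tag{17}$$

Let $m=\lfloor N/2\rfloor$. By (12) and Lemma 3 with $j=K+1$,
$$u_n=\epsilon+o(1)\qquad(2K+\sqrt N\le n\le m). \tag{18}$$
Since $K\le2\epsilon N$, we have $J_m=f(\epsilon)+o(1)$ at all times. Also $J_1\le v_0=o(1)$. Summing (9) over $1\le n<m$ and integrating gives
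$$\sum_{1\le n<m}(u_n(\tau)-\epsilon)=f(\epsilon)\tau+o(N).$$
The left side is $K(1+O(\sigma))+o(N)$. This proves the third assertion.

(b) Along a subsequence, let $\rho$ and $\mathcal J$ be the weak-$*$ limits of $\rho_N$ and $J_{\lfloor Ns\rfloor}(u(Nt))$. Since $N\zeta\to0$, we have $\rho_t=\mathcal J_s$. If $\rho$ were a weak solution, $f(\rho)-\mathcal J$ would not depend on $s$.

For $3\epsilon t<s<1/2$, this difference vanishes by (18). For $0<s<\epsilon t$, part (a) gives $\rho=1/2+O(\sigma)$. In this region $\mathcal J=0$ by (17), since every $J_n$ has a factor $v_{2j}$. The difference there is $1/8+O(\sigma)>0$, a contradiction.

(c) Integrate at time $T$ over the interval in (6). The two loads differ by at least $\epsilon T(1/2-O(\sigma))-o(1)$, which exceeds $\epsilon T/3$. ∎

The error in Theorem 1 is thus a fixed fraction of the load in the jam, however fast $M$ grows. By (b), choosing a different weak solution of (1) does not restore convergence.

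## V. Continuum Limit Below Saturation

We now show that any fixed gap below saturation restores convergence. Throughout Sections V-A and V-B, $u=u^N$ is a sequence of approximate solutions with $u\le1-\delta$, where $0<\delta\le1/2$ is fixed. We assume that their initial profiles converge weakly to a function $z_0$ that vanishes outside $[-1,1]$.

### A. The Cumulative Load

Define $H_{-RN}=0$ and $H_{n+1}-H_n=u_n$. Summing (9) gives, uniformly,
$$\dot H_n=J_n+o(1). \tag{19}$$
The functions $H_{Ns}(Nt)/N$, interpolated linearly in $s$, are uniformly Lipschitz. Let $h$ be a locally uniform limit along a subsequence. It is bounded and satisfies $0\le h_s\le1$ and $h(0,s)=\int_{-\infty}^sz_0$.

A function $h$ is a *viscosity solution* of $h_t=f(h_s)$ if the following holds for every smooth $\phi$ on $(0,T)\times\mathbb R$: at strict local maxima of $h-\phi$ we have $\phi_t\le f(\phi_s)$, and at strict local minima we have $\phi_t\ge f(\phi_s)$.

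We use two known facts. There is exactly one bounded Lipschitz viscosity solution with the initial value above [17]. Its derivative $h_s$ is the entropy solution of (1) with initial value $z_0$ [18]. The second fact passes from data of bounded variation to our data by approximation, since the two evolutions are contractions in $L^\infty$ and $L^1$, respectively.

The condition at minima is the harder one, and it needs two lemmas. The first excludes alternating patterns where the load is high.

**Lemma 7.** Let $U\subset(0,T)\times\mathbb R$ be open, and suppose that $u_n(\tau)\ge1/2$ whenever $(\tau,n)/N\in U$. Then $J_n-f(u_n)$, as a function of $(t,s)=(\tau,n)/N$, tends to $0$ in $L^1_{\rm loc}(U)$.

*Proof.* Let $\eta(y)=e^{\Lambda y}$, with $\Lambda\ge1$ chosen below, and write $\eta_n=\eta(u_n)$. Put
$$g(y)=e^y-1-y,\qquad D(n,m)=\eta_n\,g(\Lambda(u_m-u_n))\ge0.$$
On $U$, both coefficients of $L$ are at least $\delta^2$. Hence
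$$\dot\eta_n\le L\eta_n-\delta^2\big[D(n,n+1)+D(n,n-2)\big]+O(\zeta). \tag{20}$$

On the triple $\{n-1,n,n+1\}$, let $\omega_n$ be the oscillation of $u$ and let $\eta_n^*$ be the maximum of $\eta(u)$. Define
$$E_n=\eta_n^*\,\omega_n\min(1,\Lambda\omega_n),\qquad D_n=D(n-1,n)+D(n,n+1)+D(n+1,n-1).$$
Choose primitives with $A'(y)=(1-y)^2\eta'(y)$ and $B'(y)=y(1-y)\eta'(y)$. Comparing the coefficients in (8) with $(1-y)^2$ and $y(1-y)$ gives
$$L\eta_n\le A(u_{n+1})-A(u_n)+B(u_{n-2})-B(u_n)+2E_n+2E_{n-1}. \tag{21}$$

We claim that, for $\Lambda$ large depending only on $\delta$, and some $c>0$,
$$E_n\le\delta^2D_n/20,\qquad D_n\ge c\,\omega_n^2. \tag{22}$$
Follow the cycle $n-1\to n\to n+1\to n-1$, starting where $u$ is largest. Let the next two values lie $y_1/\Lambda$ and $y_2/\Lambda$ below this maximum. Put $y=\max(y_1,y_2)=\Lambda\omega_n$. Then $D_n\ge\eta_n^*G(y_1,y_2)$, where
$$G(y_1,y_2)=g(-y_1)+e^{-y_1}g(y_1-y_2).$$
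On $[0,\infty)^2$, the function $G$ vanishes only at the origin, has a positive definite Hessian there, and tends to infinity with $y$. Thus $G\ge c\min(1,y^2)$, which gives the second inequality.

If $y\le\sqrt\Lambda$, then $E_n/\eta_n^*\le\Lambda^{-1/2}\min(1,y^2)$. If $y>\sqrt\Lambda$, then $E_n/\eta_n^*\le1$, while $G$ is uniformly large for large $\Lambda$. This proves (22).

Now multiply (20) by $\psi(\tau/N,n/N)$, where $0\le\psi\in C_c^\infty(U)$. Sum over $n$ and integrate over $\tau$. The time derivative, the differences of $A$ and $B$, and the error term each contribute $O(N)$. Shifting the index of a bounded summand also costs $O(N)$. By (21),
$$\frac{\delta^2}2\int\sum_n\psi D_n\le4\int\sum_n\psi E_n+O(N).$$
By (22), $\int\sum_n\psi\,\omega_n^2=O(N)=o(N^2)$. Since $|J_n-f(u_n)|\le2\omega_{n-1}$, the lemma follows. ∎

For a smooth $\phi$, write $\phi_n(\tau)=N\phi(\tau/N,n/N)$.

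**Lemma 8.** Suppose that $h-\phi$ has a strict local minimum at $P\in(0,T)\times\mathbb R$. Then there is $a\in[0,1]$ such that:

1. $\phi_t(P)\ge\ell_a(\phi_s(P))$;
2. for each $a'<a$, there are a neighborhood $U$ of $P$ and a subsequence along which $u_n(\tau)\ge a'$ whenever $(\tau,n)/N\in U$.

*Proof.* We may assume that $h-\phi$ vanishes at $P$ and is positive elsewhere on a closed ball $\Omega$ around $P$. For a small $\mu>0$, minimize
$$w_n(\tau)=H_n(\tau)-\phi_n(\tau)+\mu Nu_n(\tau)$$
over $(\tau,n)/N\in\Omega$. Along a subsequence, the rescaled minimizers tend to a point $P_\mu$, and the values of $u$ there tend to a number $a_\mu$.

Comparison with points near $P$ gives $(h-\phi)(P_\mu)\le\mu$. So $P_\mu\to P$ as $\mu\to0$, and $P_\mu$ is interior for small $\mu$. Since $\min w\ge\mu Na_\mu-o(N)$, for large $N$ we have
$$u\ge a_\mu-2\mu\quad\text{on }\Omega\cap\{h-\phi<\mu^2\}. \tag{23}$$
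Let $q=\phi_s(P_\mu)$ and $r=\phi_t(P_\mu)$. It suffices to prove that
$$r\ge\ell_{a_\mu}(q). \tag{24}$$
Both claims then follow by letting $\mu\to0$ along a sequence on which $a_\mu$ converges.

Translate the minimizer to $(0,0)$ and subtract a constant, so that $w\ge0=w_0(0)$. Along a further subsequence, the translated paths $u$ converge locally uniformly to a solution $\bar u$ of (3) on $\mathbb R\times\mathbb Z$. On bounded sets $H-\phi$ varies by $O(1)$. Minimality therefore gives $\bar u\ge a_\mu=\bar u_0(0)$.

By (8), the derivative of $\bar u_n-a_\mu$ is at least $-(\bar u_n-a_\mu)$. So if $\bar u_n(\tau)=a_\mu$, the same holds at all earlier times. At such a point $L\bar u_n=0$. This forces $\bar u_{n+1}(\tau)=a_\mu$, and also $\bar u_{n-2}(\tau)=a_\mu$ if $a_\mu>0$. Hence, for $\tau\le0$, we have $\bar u_n(\tau)=a_\mu$ for all $n\ge0$, and for all $n\in\mathbb Z$ if $a_\mu>0$.

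Let $S_n=\dot w_n-Lw_n$, using left derivatives. By (9) and (19), uniformly on bounded sets,
$$S_n=J_n-v_{n-1}u_n(v_n-u_{n-1}-u_{n-2})-r+q\,v_{n-1}(1-3u_n)+o(1). \tag{25}$$
At the minimizer, $\dot w_0\le0$ and $Lw_0\ge\delta^2w_1$, so
$$S_0(0)\le-\delta^2w_1(0)\le0. \tag{26}$$
If $a_\mu>0$, then (25) and $f'(y)=(1-y)(1-3y)$ give $S_0(0)\to\ell_{a_\mu}(q)-r$. This proves (24).

Suppose that $a_\mu=0$. For $n\ge1$ and $\tau\le0$, we have $S_n\to q-r$ and $v_{n-1}v_n\to1$. Since $w\ge0$,
$$\dot w_n\ge-w_n+v_{n-1}v_nw_{n+1}+S_n.$$
Let $W=\inf_{n\ge1,\,\tau\le0}\liminf_Nw_n(\tau)$. It is nonnegative, and it is finite by (25) and (26). Integrate the last inequality over $[\tau-y,\tau]$ and apply Fatou's lemma. This gives $W\ge(1-e^{-y})(W+q-r)$ for every $y>0$. Hence $r\ge q=\ell_0(q)$. ∎

### B. Convergence to the Entropy Solution

**Proposition 1.** Under the assumptions of this section, $u_{\lfloor Ns\rfloor}(Nt)$ converges in $\|\cdot\|$ to the entropy solution of (1) with initial value $z_0$.

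*Proof.* By the two facts in Section V-A, it suffices to show that every limit $h$ is a viscosity solution. Let $h-\phi$ have a strict local extremum at $P=(t_0,s_0)$. Put $q=\phi_s(P)$ and $r=\phi_t(P)$. Since $0\le h_s\le1$, we have $q\in[0,1]$.

*Maximum.* There are local maximizers $(\tau,n)$ of $H_n-\phi_n$ with $(\tau,n)/N\to P$. Comparison with nodes $n+1$ and $n-2$ gives
$$u_n\le q+o(1),\qquad v_{n-1}+v_{n-2}\le2(1-q)+o(1).$$
By (19) and the arithmetic–geometric mean inequality, $r\le J_n+o(1)\le q(1-q)^2+o(1)$.

*Minimum.* Take $a$ from Lemma 8. If $q+2a\le2$, then (5) gives $r\ge\ell_a(q)\ge f(q)$.

Otherwise choose $a'<a$ with $q+2a'>2$. Then $a'>1/2$. Take $U$ and the subsequence from Lemma 8. On $U$ we have $h_s\ge a'$, so $q\ge a'$. Every $y\ge a'$ therefore satisfies $y+2q\ge q+2a'>2$, and (5) gives $f(y)\ge\ell_q(y)$.

By (19) and Lemma 7, $h_t\ge\ell_q(h_s)$ on $U$ in the sense of distributions. Because $\ell_q$ is affine, the function
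$$t\mapsto h\big(t,\ s_0-f'(q)(t-t_0)\big)-\ell_q(0)\,t$$
is nondecreasing near $t_0$. Comparing with $\phi$ for $t<t_0$ gives $r-qf'(q)\ge\ell_q(0)$, that is, $r\ge f(q)$. ∎

**Theorem 2.** Consider the network of Section III-A with any $T>0$. Suppose that $\rho_N(0,\cdot)$ converges weakly to $z_0$, and that $X_N(0,n)\le(1-\delta)M$ for all $N$ and $n$, with $\delta>0$ fixed. Let $z$ be the entropy solution of (1) with initial value $z_0$. Then $\|\rho_N-z\|\to0$ a.s.

*Proof.* By Lemma 1 and the Borel–Cantelli lemma, a.s. for all large $N$ the chain is within $\zeta$ of an approximate solution. By (10), this solution is at most $1-\delta/2$. Apply Proposition 1. ∎

For directed routing and convergence of interval loads, the smoothness hypothesis of [1] can therefore be replaced by a gap below saturation. By Theorem 1, the gap cannot be removed.

### C. Nonexistence of a Continuum Model at Saturation

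One might try to repair (1) so that it describes half-density jams. Our last result shows that no model based on the initial profile alone can do this for all initial states.

**Corollary 1.** In the setting of Theorem 1, there are initial states $X_N'(0,\cdot)$ with
$$\max_n|X_N'(0,n)-X_N(0,n)|/M\to0$$
whose profiles $\rho_N'$ converge a.s. to the entropy solution. Consequently, a.s.,
$$\liminf_N\|\rho_N'-\rho_N\|\ge\epsilon/60.$$

*Proof.* For $\delta>0$, consider the initial state $\lfloor M\min(z_0(n/N),1-\delta)\rfloor$. Let $z^\delta$ be the entropy solution with initial value $\min(z_0,1-\delta)$. Let $e_N(\delta)$ be the supremum of the $\|\cdot\|$-distance to $z^\delta$ over all approximate solutions that start within $\zeta$ of this normalized state.

By (10) and Proposition 1, $e_N(\delta)\to0$ for each $\delta$. Choose $\delta_N\to0$ so slowly that $e_N(\delta_N)\to0$, and let $X_N'(0,\cdot)$ be the state with $\delta=\delta_N$. By $L^1$ contraction [5], $\|z^{\delta_N}-z\|\le\delta_N$. Lemma 1 is uniform in the initial state, so $\|\rho_N'-z\|\to0$ a.s. The last assertion follows from Theorem 1(c). ∎

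## VI. Conclusion and Future Work

For the directed line network of Section III-A, the continuum limit holds through shocks when the initial queues are bounded away from full. At saturation it can fail. Light traffic behind a full block forms a jam of about half the predicted density and twice the predicted length, and the initial profile no longer determines the evolution. These results do not contradict the network result of [1], which assumes a smooth solution, and they do not concern a positive diffusion coefficient.

Several questions remain open. Our constant $\epsilon_0$ is very small, and we have not determined the largest load that produces an alternating jam. The sequence $\delta_N$ in Corollary 1 is not explicit. We also have not treated external arrivals, or routing with a fixed positive probability of a backward step.

## References

[1] Y. Zhang, E. K. P. Chong, J. Hannig, and D. Estep, "Continuum limits of Markov chains with application to network modeling," arXiv:1106.4288, 2011.

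[2] E. K. P. Chong, D. Estep, and J. Hannig, "Continuum modeling of large networks," *Int. J. Numer. Model.*, vol. 21, pp. 169–186, 2008.

[3] Y. Zhang, E. K. P. Chong, J. Hannig, and D. Estep, "Approximating extremely large networks via continuum limits," *IEEE Access*, vol. 1, 2013.

[4] Y. Zhang, E. K. P. Chong, J. Hannig, and D. Estep, "Continuum modeling and control of large nonuniform wireless networks via nonlinear partial differential equations," *Abstr. Appl. Anal.*, Art. 262581, 2013.

[5] S. N. Kruzhkov, "First order quasilinear equations in several independent variables," *Math. USSR-Sb.*, vol. 10, pp. 217–243, 1970.

[6] M. G. Crandall and A. Majda, "Monotone difference approximations for scalar conservation laws," *Math. Comp.*, vol. 34, pp. 1–21, 1980.

[7] F. Rezakhanlou, "Hydrodynamic limit for attractive particle systems on $\mathbb Z^d$," *Comm. Math. Phys.*, vol. 140, pp. 417–448, 1991.

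[8] C. Hauck, Y. Sun, and I. Timofeyev, "On cellular automata models of traffic flow with look-ahead potential," arXiv:1209.5802, 2012.

[9] M. Colombo, G. Crippa, and L. V. Spinolo, "On the singular local limit for conservation laws with nonlocal fluxes," *Arch. Ration. Mech. Anal.*, vol. 233, pp. 1131–1167, 2019.

[10] M. Colombo, G. Crippa, E. Marconi, and L. V. Spinolo, "Local limit of nonlocal traffic models: convergence results and total variation blow-up," *Ann. Inst. H. Poincaré C*, vol. 38, pp. 1653–1666, 2021.

[11] G. M. Coclite, N. De Nitti, and K. Huang, "Singular limit for a class of nonlocal conservation laws via compensated compactness," arXiv:2511.15631, 2025.

[12] A. Gabel, P. L. Krapivsky, and S. Redner, "Facilitated asymmetric exclusion," *Phys. Rev. Lett.*, vol. 105, 210603, 2010.

[13] C. De Lellis, F. Otto, and M. Westdickenberg, "Minimal entropy conditions for Burgers equation," *Quart. Appl. Math.*, vol. 62, pp. 687–700, 2004.

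[14] L. C. Evans, "The perturbed test function method for viscosity solutions of nonlinear PDE," *Proc. Roy. Soc. Edinburgh Sect. A*, vol. 111, pp. 359–375, 1989.

[15] P. D. Lax, "Shock waves and entropy," in *Contributions to Nonlinear Functional Analysis*. Academic Press, 1971, pp. 603–634.

[16] D. A. Freedman, "On tail probabilities for martingales," *Ann. Probab.*, vol. 3, pp. 100–118, 1975.

[17] M. G. Crandall and P.-L. Lions, "Viscosity solutions of Hamilton–Jacobi equations," *Trans. Amer. Math. Soc.*, vol. 277, pp. 1–42, 1983.

[18] K. H. Karlsen and N. H. Risebro, "A note on front tracking and the equivalence between viscosity solutions of Hamilton–Jacobi equations and entropy solutions of scalar conservation laws," *Nonlinear Anal.*, vol. 50, pp. 455–469, 2002.
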